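\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title{Short Proofs for Small Chv\'atal Rank}
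\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bogart, Raymond and Thomas proved that an integer matrix with primitive
rows has small Chv\'atal rank (SCR) zero exactly when its rows are
supernormal, as part of a six-fold equivalence. They also proved that
SCR can be exponential in the input size in every dimension from three
on. We give short, self-contained proofs of both theorems. The two hard
implications in the first come from writing down one point on each facet
of a polyhedron. The second comes from a single linear inequality that
weakens by one unit per round.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A matrix $A\in\ZZ^{m\times n}$ of rank $n$ determines a family of
polyhedra and integer hulls
$$Q_\bb:=\{\xx\in\RR^n : A\xx\le\bb\},\qquad
  Q_\bb^I:=\conv(Q_\bb\cap\ZZ^n),$$
one for each right-hand side $\bb$. Describing $Q_\bb^I$ usually takes
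normals that are not rows of $A$. Bogart, Raymond and Thomas \cite{BRT}
generate these normals by repeated Hilbert basis computations, and call
the number of rounds required the {\em small Chv\'atal rank} (SCR).

The main structural theorem of that paper, \cite[Theorem 3.5]{BRT}, gives
five conditions equivalent to SCR being zero. Its counterpart,
\cite[Theorem 5.1]{BRT}, says that SCR can be exponentially large. Either
could be called the main theorem, so we prove both in full. We assume
only the textbook facts recalled in Section~\ref{sec:definitions}. The
results of \cite{BRT} on stable sets and on the unit cube are not treated
here.

In Section~\ref{sec:zero} we prove the characterization. The only earlier
proof we know is divided between \cite{BRT} and the work of Ho\c{s}ten,
Maclagan and Sturmfels \cite[Proposition 3.1 and Theorem 3.6]{HMS}, and it
has two substantial steps. One builds a regular subdivision with a
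prescribed face, refines it to a regular triangulation that uses every
vector, and restricts the result to the face. The other takes a tight
simplicial cone with a fractional apex and extends it to a tight system
on all the rows. Those papers state that the required objects exist and
leave the constructions to the reader. We replace each step by an
explicit formula for $m$ points. No refinement, restriction or extension
argument is needed.

In Section~\ref{sec:lower} we prove the exponential lower bound. The
proof in \cite{BRT} determines the entire output of every round on an
example, using a family of lattice polygons and, through
\cite[Proposition 5.1]{HMS}, Pick's theorem and the triangulation
criterion for supernormality. We get the same bound on the same example
from a one-paragraph induction that uses none of this.

In both proofs the saving comes from integrality. A rough estimate shows
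that some integer is less than one, or less than two, and this takes the
place of an exact description of a geometric object.

\section{Definitions}\label{sec:definitions}

As in \cite{BRT}, the matrix $A\in\ZZ^{m\times n}$ has rank $n$, so
$m\ge n$, and its rows form a set $\A=\{\aaa_1,\dots,\aaa_m\}$ of
{\em primitive} vectors: the entries of each have greatest common divisor
one. Thus no row is a positive multiple of another. A {\em basis} in $\A$
is a set of $n$ linearly independent rows. The row $\aaa_i$ is
{\em active} at $\xx\in Q_\bb$ if $\aaa_i\cdot\xx=b_i$.

We use Farkas' lemma and the following standard facts
\cite[Chapters 7, 8 and 16]{Sch}.
\begin{itemize}
\item If $Q_\bb\neq\emptyset$, the cones spanned by the active sets of
its points form a fan with support $\cone(\A)$, the {\em normal fan}.
Every active set is contained in that of a vertex.
\item For integer $\bb$, the polyhedron $Q_\bb$ is {\em integral}, meaning
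$Q_\bb=Q_\bb^I$, if and only if all its vertices lie in $\ZZ^n$.
\item Every finite system defining a full-dimensional polyhedron contains
a positive multiple of each facet inequality.
\end{itemize}

A {\em Hilbert basis} of a rational cone $K$ is a finite subset of
$K\cap\ZZ^n$ whose non-negative integer combinations give all of
$K\cap\ZZ^n$. If $K$ is pointed, a finite subset has this property exactly
when it contains the {\em minimal} Hilbert basis. The latter consists of
the non-zero lattice points of $K$ that are not sums of two such points.

\begin{observation}\label{obs:group}
A Hilbert basis of a full-dimensional cone $K$ generates the group
$\ZZ^n$. Indeed, if $\uu$ is an interior lattice point of $K$ and $N$ is a
large integer, then $\zz=(\zz+N\uu)-N\uu$ writes a given $\zz\in\ZZ^n$ as
a difference of lattice points of $K$.
\end{observation}

\begin{definition}[\cite{BRT}]
Put $\A^{(0)}:=\A$. For $k\ge1$, a vector belongs to $\A^{(k)}$ if it is
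in the minimal Hilbert basis of $\cone(\B)$ for some basis $\B$ in
$\A^{(k-1)}$. The {\em SCR of the system} $A\xx\le\bb$ is the least $k$
for which $Q_\bb^I$ is defined by a system with rows $\A^{(k)}$ and an
integer right-hand side. The {\em SCR of $A$} is the supremum of these
numbers over $\bb\in\ZZ^m$.
\end{definition}

Each row is the primitive generator of an extreme ray of $\cone(\B)$ for
some basis $\B$ in $\A$, so $\A\subseteq\A^{(1)}$.

\begin{observation}\label{obs:box}
Every $\vv\in\A^{(k)}$ is primitive and lies in $\cone(\A)$. If $k\ge1$
and $\vv\notin\A^{(k-1)}$, then $\vv$ is a combination of a basis in
$\A^{(k-1)}$ with all coefficients in $[0,1)$, since a basis vector with
coefficient at least one could be split off from $\vv$.
\end{observation}

\section{Small Chv\'atal rank zero}\label{sec:zero}

We first recall the notions that appear in the characterization.

\begin{definition}[\cite{HMS}]
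The configuration $\A$ is {\em supernormal} if $\A\cap K$ is a Hilbert
basis of $K$ for every cone $K$ spanned by a subset of $\A$. The system
$A\xx\le\bb$ is {\em tight} if each row is active at some lattice point of
$Q_\bb$.
\end{definition}

For a non-empty face $F$ of $Q_\bb$, let $\A_F$ be the set of rows active
on all of $F$. The system is {\em totally dual integral} (TDI) if every
$\A_F$ is a Hilbert basis of $\cone(\A_F)$. This is the form of the
definition used in \cite{BRT}; see \cite[Theorem 22.5]{Sch}.

A {\em triangulation} of $\A$ is a family of linearly independent subsets
of $\A$, called {\em cells}, whose cones form a fan with support
$\cone(\A)$. It {\em uses all vectors} if every $\{\aaa_i\}$ is a cell,
and it is {\em unimodular} if every maximal cell is a basis of the lattice
$\ZZ^n$. It is {\em regular} if, for some $\cc\in\QQ^m$, its cells are
the active sets of the points of $Q_\cc$.

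\begin{theorem}[{\cite[Theorem 3.5]{BRT}}]\label{thm:zero}
For a matrix $A\in\ZZ^{m\times n}$ of rank $n$ whose rows form a set $\A$
of primitive vectors, the following conditions are equivalent.
\begin{enumerate}
\item The configuration $\A$ is supernormal.
\item For each basis $\B$ in $\A$, the set $\A\cap\cone(\B)$ is a Hilbert
basis of $\cone(\B)$; that is, $\A^{(1)}=\A$.
\item All triangulations of $\A$ that use all vectors are unimodular.
\item[$(3')$] All regular triangulations of $\A$ that use all vectors are
unimodular.
\item Every tight system $A\xx\le\bb$ with $\bb\in\ZZ^m$ is TDI.
\item Every tight system $A\xx\le\bb$ with $\bb\in\ZZ^m$ defines an
integral polyhedron.
\item The matrix $A$ has SCR zero.
\end{enumerate}
\end{theorem}

The proof has one device. Call points $\xx_1,\dots,\xx_m\in\RR^n$
{\em witnesses} for $\cc\in\RR^m$ if
\begin{equation}\label{eq:witness}
\aaa_i\cdot\xx_l\;<\;\aaa_i\cdot\xx_i\;=\;c_i
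\qquad\text{for all $i$ and all $l\ne i$.}\tag{W}
\end{equation}
This says that each $\xx_i$ lies in $Q_\cc$ and has active set exactly
$\{\aaa_i\}$. So the regular triangulation given by $\cc$ uses all vectors
precisely when $\cc$ has witnesses, and a system with integer witnesses is
tight. Since the inequalities are strict, witnesses can be perturbed, with
$\cc$ moving along with them.

\begin{proof}
We prove $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(3')$ and
$(1)\Rightarrow(4)\Rightarrow(5)\Rightarrow(6)\Rightarrow(3')
\Rightarrow(1)$. The implications $(1)\Rightarrow(2)$ and
$(3)\Rightarrow(3')$ are trivial. The next four are routine, and the work
is in the last two.

\smallskip
[$(2)\Rightarrow(3)$]: Let $\B$ be a maximal cell of a triangulation that
uses all vectors. Every row spans a ray of the fan, so
$\A\cap\cone(\B)=\B$. By (2) and Observation~\ref{obs:group}, $\B$
generates $\ZZ^n$.

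\smallskip
[$(1)\Rightarrow(4)$]: A row $\aaa_i\in\cone(\A_F)$ attains its maximum
over $Q_\bb$ at every point of $F$. By tightness that maximum is $b_i$, so
$\aaa_i\in\A_F$. Hence $\A_F=\A\cap\cone(\A_F)$, and (1) applies.

\smallskip
[$(4)\Rightarrow(5)$]: The rows active at a vertex $\vv$ generate $\ZZ^n$
by Observation~\ref{obs:group}, and each has an integer inner product with
$\vv$. Hence $\vv\in\ZZ^n$.

\smallskip
[$(5)\Rightarrow(6)$]: If $Q_\bb$ contains a lattice point, put
$b'_i:=\max\{\aaa_i\cdot\zz:\zz\in Q_\bb\cap\ZZ^n\}$. The system
$A\xx\le\bb'$ is tight and has the same integer solutions, so
$Q_\bb^I=Q_{\bb'}^I=Q_{\bb'}$. Otherwise put $\bb':=(-1,\dots,-1)$. Then
$Q_{\bb'}=\emptyset=Q_\bb^I$, because a rational point of $Q_{\bb'}$ would
have a large multiple in $Q_\bb\cap\ZZ^n$.

\smallskip
[$(6)\Rightarrow(3')$]: Let $\cc\in\QQ^m$ give a regular triangulation
that uses all vectors, and let $B$ be the matrix whose rows form one of
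its maximal cells. Translate $Q_\cc$ so that the corresponding vertex is
the origin. Then $\cc\ge\mathbf 0$, and $c_i=0$ for the rows of $B$. As
$\cc$ is rational, it has rational witnesses $\xx_i$. After scaling, we
may assume that they are integer.

Let $\ww\in\RR^n$ satisfy $B\ww\in\ZZ^n$. Since $\aaa_i$ is primitive,
there is $\uu_i\in\ZZ^n$ with
$\aaa_i\cdot\uu_i=\lceil\aaa_i\cdot\ww\rceil$. For a large integer $N$,
the lattice points
$$\zz_i:=N\xx_i+\uu_i\qquad\text{are witnesses for}\qquad
  b_i:=Nc_i+\lceil\aaa_i\cdot\ww\rceil,$$
because the inequalities in \eqref{eq:witness} are strict. By (6),
$Q_\bb^I=Q_{\bb'}$ for some $\bb'$. This set contains each $\zz_i$, so
$\bb'\ge\bb$. Thus $Q_\bb\subseteq Q_\bb^I$, and $Q_\bb$ is integral. Now
$\ww\in Q_\bb$, and all rows of $B$ are active there. So $\ww$ is a vertex
and lies in $\ZZ^n$. Therefore $B^{-1}$ is an integer matrix, and the cell
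is a lattice basis.

\smallskip
[$(3')\Rightarrow(1)$]: Let $K$ be spanned by a subset of $\A$, and let
$\hh\in K\cap\ZZ^n$. Write $\hh=\sum\mu_i\aaa_i$ with real $\mu_i\ge0$,
where $\mu_i=0$ for $\aaa_i\notin K$. We choose costs $c_i$ so that a
single row outside $K$ costs more than this whole combination.

Let $\yy_i$ maximize $\aaa_i\cdot\yy$ over the compact set
$$\{\yy\in\RR^n:\ \|\yy\|\le1,\ \ \uu\cdot\yy\le0
  \text{ for all }\uu\in K\},$$
where the norm is Euclidean. The maximum is zero if $\aaa_i\in K$, and by
Farkas' lemma it is positive otherwise. For every $N\ge0$, the points
$$\xx_i:=N\yy_i+\frac{\aaa_i}{\|\aaa_i\|}
  \qquad\text{are witnesses for}\qquad
  c_i:=N\,\aaa_i\cdot\yy_i+\|\aaa_i\|.$$
Indeed, for $l\ne i$ we have $\aaa_i\cdot\yy_l\le\aaa_i\cdot\yy_i$ by the
choice of $\yy_i$, and $\aaa_i\cdot\aaa_l<\|\aaa_i\|\,\|\aaa_l\|$ by
Cauchy--Schwarz. The sum $\sum\mu_ic_i$ does not depend on $N$. So for
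large $N$,
\begin{equation}\label{eq:cost}
c_i>0\ \text{ for all } i,\qquad
c_l>\sum\mu_ic_i\ \text{ whenever }\aaa_l\notin K.\tag{C}
\end{equation}

The vectors $\cc$ for which some $n+1$ of the equations
$\aaa_i\cdot\xx=c_i$ have a common solution lie in finitely many
hyperplanes of $\RR^m$. Move the $\xx_i$ slightly, keeping
$c_i=\aaa_i\cdot\xx_i$, so that $\cc$ becomes rational and avoids these
hyperplanes. The strict inequalities \eqref{eq:witness} and
\eqref{eq:cost} survive. The active set of every vertex of $Q_\cc$ is now
a basis, so $\cc$ gives a regular triangulation. It uses all vectors by
\eqref{eq:witness}, and so it is unimodular by $(3')$.

Choose a vertex $\vv$ of $Q_\cc$ whose active rows span a cone containing
$\hh$. They form a lattice basis, so $\hh=\sum\lambda_i\aaa_i$ with
$\lambda_i\in\NN$, where $\lambda_i=0$ unless $\aaa_i$ is active at $\vv$.
Then
$$\sum\lambda_ic_i\;=\;\hh\cdot\vv\;=\;\sum\mu_i\,\aaa_i\cdot\vv
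  \;\le\;\sum\mu_ic_i.$$
For $\aaa_l\notin K$, this and \eqref{eq:cost} give $\lambda_l<1$, hence
$\lambda_l=0$. Thus $\hh$ is a non-negative integer combination of
$\A\cap K$.
\end{proof}

\begin{remark}
The four routine implications follow \cite{HMS} and \cite{BRT}, with the
case of an empty integer hull added, and $(4)\Rightarrow(5)$ is the pointed
case of a theorem of Edmonds and Giles \cite{EG}. The last two arguments
also have familiar ingredients. Dilating a simple polyhedron to make it
tight appears in \cite[Theorem 3.6]{HMS}, and seeking a tight system with
a fractional vertex is the plan of \cite{BRT}. Proving that $B^{-1}$ is
integer by varying the right-hand side is the method of Veinott and
Dantzig \cite{VD}. The term $\|\aaa_i\|$ is the conical form of the
strictly convex lifting behind Delaunay triangulations; see \cite{DRS}.
That a unimodular regular triangulation yields integer optimal solutions
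is well known \cite[Theorem 3.3]{HT}. Combining it with the penalty
\eqref{eq:cost} is what spares us from fitting a triangulation to $K$.
\end{remark}

\section{The exponential lower bound}\label{sec:lower}

This section is independent of the previous one.

\begin{theorem}[{\cite[Theorem 5.1]{BRT}}]\label{thm:lower}
Fix $m\ge n\ge3$. For every integer $j\ge2$ there is a system $A\xx\le\bb$
with $A\in\ZZ^{m\times n}$, of bit size $O(\log j)$, whose SCR is at least
$j-1$. Hence the SCR of a system, and that of its matrix, can be
exponential in the input size.
\end{theorem}

Let $\ee_1,\dots,\ee_n$ be the unit vectors, put
$\rr:=(1,j,2j-1,0,\dots,0)$, and let $A\xx\le\bb$ be the system
$$\rr\cdot\xx\le j-1,\qquad x_i\le0\ \ (i\ne3),\qquad
  tx_1+x_2\le0\ \ (2\le t\le m-n+1).$$
It has $m$ distinct primitive rows, rank $n$ and bit size $O(\log j)$. For
$m=n=3$ it is the example of \cite{BRT}. The last group of inequalities is
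redundant and only brings the number of rows up to $m$. Define the linear
forms
$$\varphi(\vv):=2v_2-v_3,\qquad \psi(\vv):=v_1+\sum_{i\ge4}v_i.$$
Then $\varphi(\ee_2)=2$ and $\psi(\ee_2)=0$, while every other row $\aaa$
has $\psi(\aaa)>0$ and $\varphi(\aaa)\le\psi(\aaa)$.

\begin{lemma}\label{lem:slope}
For all $k\ge0$, every $\vv\in\A^{(k)}\setminus\{\ee_2\}$ satisfies
$\varphi(\vv)\le(k+1)\,\psi(\vv)$.
\end{lemma}

\begin{proof}
The case $k=0$ was just noted. Let $k\ge1$ and $f:=\varphi-k\psi$. By
induction $f\le0$ on $\A^{(k-1)}\setminus\{\ee_2\}$, and $f(\ee_2)=2$. So
Observation~\ref{obs:box} gives $f(\vv)<2$. Also $\psi(\vv)>0$, because
$\psi$ is positive on $\cone(\A)$ away from the ray through $\ee_2$, and
$\vv$ is primitive and different from $\ee_2$. Both numbers are integers,
so $f(\vv)\le1\le\psi(\vv)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
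Let $\hh:=(1,j,j,0,\dots,0)$. Every lattice point $\xx$ of $Q_\bb$ has
$\hh\cdot\xx\le0$. This is clear if $x_3\le0$, and if $x_3\ge1$ then
$$\hh\cdot\xx=\rr\cdot\xx-(j-1)x_3\le0.$$
Equality holds at the $n$ affinely independent lattice points
$$\mathbf 0,\quad \ee_3-\ee_2,\quad \ee_3-j\ee_1,\quad
  -\ee_i\ \ (4\le i\le n)$$
of $Q_\bb$, and fails at $-\ee_1\in Q_\bb$. So $Q_\bb^I$ is
full-dimensional and $\hh$ is a primitive facet normal. If the system has
SCR $k$, then $\hh\in\A^{(k)}$, and Lemma~\ref{lem:slope} gives
$j=\varphi(\hh)\le(k+1)\,\psi(\hh)=k+1$.
\end{proof}

\begin{remark}
The facet with normal $\hh$ comes from \cite{BRT}. For $n=3$ and $v_1=1$,
the inequality in Lemma~\ref{lem:slope} is one of the four that define
their polygon $R^k$, and Observation~\ref{obs:box} is used for other
purposes in \cite[Lemma 2.4]{BRT}. The new step is to make that one
inequality homogeneous. It then propagates by itself, and there is no need
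to show that all new vectors have first coordinate one, or to find out
which vectors occur. The longer computation in \cite{BRT} also shows that
the $3\times3$ matrix has SCR exactly $j-1$. That upper bound is not part
of the statement of their theorem, and we do not reprove it.
\end{remark}

\end{document}
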